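\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Iso}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Differentially Private Second-Order Optimization\\ without Hessian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Gaussian noise on the gradient is enough to make a trust-region step differentially private, even when the step uses the exact, possibly indefinite Hessian, provided that the subproblem is posed on a sphere. The guarantee has explicit constants, does not involve the dimension, and gives the optimal error for privately minimizing a nonconvex quadratic over a ball. For nonconvex ERM under $\rho$-zCDP, the step leads to an $(\alpha,\sqrt{M\alpha})$-approximate second-order solution in $O(\alpha^{-3/2})$ iterations from $O(\sqrt{d/\rho}\,\alpha^{-3/2})$ samples, with no logarithmic factors.
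\end{abstract}

\section{Introduction}

A differentially private optimization method has to protect every quantity that it computes from the data. For a second-order method these include the Hessian, and the usual protection is to add a random matrix to it. This paper asks whether that matrix is needed.

The goal is to minimize a smooth nonconvex function $f:\R^d\to\R$ whose Hessian is $M$-Lipschitz, in the following sense.

\begin{definition}[$(\epsilon_g,\epsilon_H)$-2S]
A point $w$ is an approximate second-order solution, or $(\epsilon_g,\epsilon_H)$-2S, when $\|\nabla f(w)\|\le\epsilon_g$ and $\nabla^2f(w)\succeq-\epsilon_HI$.
\end{definition}

We take $(\epsilon_g,\epsilon_H)=(\alpha,\sqrt{M\alpha})$ throughout, and $f$ is an empirical risk.

\begin{definition}[ERM]
In empirical risk minimization with loss $l$ and records $x_1,\dots,x_n$, the objective is $f(w)=\frac1n\sum_{i=1}^nl(w,x_i)$.
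\end{definition}

Gao and Wright \cite{GW} find a 2S under $\rho$-zCDP by combining gradient steps with negative curvature steps. They add a Gaussian vector $\varepsilon$ to the gradient $g$ and, as in \cite{DTTZ}, a symmetric Gaussian matrix $E$ to the Hessian $H$. The trust-region method DP-TR \cite{WX} and the noisy Newton method of \cite{ABL} also perturb both. The matrix is expensive in high dimension. At the same privacy cost, $\|\varepsilon\|$ has order $\sqrt d/n$ while $\|E\|$ has order $d/n$.\footnote{The Hessian term in the sample bound of \cite{GW} is displayed with a factor $\sqrt d$. Substituting the Frobenius sensitivity $2B_H\sqrt d/n$ used there into the bound on $\|E\|$ gives a factor $d$, and a total of $\tilde O((\sqrt d\,\alpha^{-2}+d\,\alpha^{-3/2})/\sqrt\rho)$ samples.} Our question is:
\begin{quote}
\emph{If $E$ is deleted, can the noise $\varepsilon$ that was drawn to protect the gradient protect the Hessian as well?}
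\end{quote}

Earlier work avoids $E$ by paying in another way. The noisy power method \cite{HP} perturbs every matrix-vector product. The convex second-order methods of \cite{GHST} either solve the subproblem by noisy gradient descent, or modify the Hessian and perturb the resulting step. The closest idea to ours is objective perturbation \cite{CMS,KST}, which releases the exact minimizer after a random linear term has been added. Its classical analysis needs a convex loss, a strongly convex regularizer, and per-record Hessians of low rank. Chaudhuri, Sarwate, and Sinha \cite[Section~3.3]{CSS} note that it does not apply to eigenvector problems. Neel et al.\ \cite{NRVW} extend objective perturbation to nonconvex losses, using either a discrete domain or further noise on the output.

For finding a 2S, the best published sample bound that we know of for a polynomial-time method is $\tilde O(\sqrt d\,\alpha^{-3/2})$ at a fixed privacy level, and it takes $\tilde O(\alpha^{-2})$ iterations \cite{GLOT}; see also \cite{XTDFW}. DP-TR takes $O(\alpha^{-3/2})$ iterations, but its sample bound grows like $\alpha^{-7/4}$. An exponential-time warm start gives the alternative sample bound $\tilde O(d^{2/3}\alpha^{-1})$ \cite{LUW}.

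We answer the question affirmatively and draw the following consequences.
\begin{itemize}
\item The global minimizer of $(g+\varepsilon)^Tp+\frac12p^THp$ on the sphere $\|p\|=r$ is at least as private as a Gaussian mechanism with sensitivity $\Delta_g+17r\Delta_H$ (Theorem~\ref{thm:main}). Here $\Delta_g$ is the sensitivity of $g$, and $\Delta_H$ is that of $H$ in the \emph{spectral} norm. Nothing is assumed about the definiteness, rank, norm, or eigenvalue gaps of $H$, and no regularizer is added. As $r\to0$, the cost of the whole step tends to the cost of the noisy gradient alone.

\item With one slack coordinate, the step minimizes a nonconvex quadratic over a ball with optimal error, up to a constant factor. The Hessian part of the error has order $\sqrt d/n$, whereas every private estimate of $H$ itself has spectral error of order at least $d/n$ in the worst case. The form of the subproblem matters: with the exact Hessian, the ordinary ball-constrained and cubic-regularized steps are not zCDP at any noise level.

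\item A method built on this step finds a 2S in $O(\alpha^{-3/2})$ iterations from $O(\sqrt{d/\rho}\,\alpha^{-3/2})$ samples (Theorem~\ref{thm:sample}). Compared with \cite{GLOT}, this keeps the exponents of the sample bound and removes its logarithmic factors. It also lowers the iteration count from $\tilde O(\alpha^{-2})$ to the order that is optimal for functions with Lipschitz Hessians even without privacy \cite{CDHS}.
\end{itemize}

Section~\ref{sec:prelim} fixes assumptions and notation. Section~\ref{sec:sphere} proves the privacy theorem, Section~\ref{sec:ball} treats the ball, and Section~\ref{sec:erm} gives the method for ERM. Section~\ref{sec:disc} comments on computation. Proofs of the lemmas and propositions are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

Two datasets are neighbors if one is obtained from the other by replacing a record. Appendix~\ref{app:dp} recalls zero-concentrated and Gaussian differential privacy (zCDP and GDP). Norms are Euclidean for vectors and spectral for matrices.

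\begin{assumption}\label{ass}
Each $l(\cdot,x)$ is twice continuously differentiable, with $\|\nabla_w l\|\le B_g$ and $\|\nabla_w^2l\|\le B_H$ everywhere. The Hessian of $f$ is $M$-Lipschitz. A starting point $w_0$ and a bound $B\ge f(w_0)-\inf f$ are public, and $B$, $B_g$, $B_H$, $M$ are positive.
\end{assumption}

These conditions follow from those of \cite{GW}, where the loss takes values in $[0,B]$. At a fixed point, replacing a record changes the gradient and the Hessian of $f$ in norm by at most
\[
\Delta_g=\frac{2B_g}{n}\qquad\text{and}\qquad\Delta_H=\frac{2B_H}{n}.
\]

Let $\varphi_d$ be the standard Gaussian density on $\R^d$, let $\Phi$ be the standard normal distribution function, and put $\Iso(u)=\varphi_1(\Phi^{-1}(u))$. Note that $\Iso(u)=\Iso(1-u)$. For a symmetric matrix $A$ and a unit vector $v$, we write $A_v$ for the restriction of the quadratic form $A$ to $v^\perp$. An empty determinant equals $1$.

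\section{Algorithms and their Properties}

\subsection{Sphere Step}\label{sec:sphere}

Algorithm~\ref{alg:sphere} is the basic mechanism. It releases the step only. In particular, the perturbed gradient and the Lagrange multiplier of the constraint stay secret.

\begin{algorithm}[!htb]
\caption{\textsc{SphereStep}$(g,H,r,\sigma)$}\label{alg:sphere}
\begin{algorithmic}
\State \textbf{Given:} $g\in\R^d$, symmetric $H\in\R^{d\times d}$, radius $r>0$, noise level $\sigma>0$
\State Draw $\varepsilon\sim\N(0,\sigma^2I_d)$
\State \textbf{return} the global minimizer of $(g+\varepsilon)^Tp+\frac12p^THp$ subject to $\|p\|=r$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy of the sphere step]\label{thm:main}
Let $P_{g,H}$ be the output distribution of Algorithm~\ref{alg:sphere}. For all $g,g'$, all symmetric $H,H'$, and every Borel set $S$,
\[
P_{g',H'}(S)\le\Phi\left(\Phi^{-1}(P_{g,H}(S))+\mu\right),\qquad\text{where}\quad\mu=\frac{\|g-g'\|+17\,r\,\|H-H'\|}{\sigma}.
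\]
Hence, if $g$ and $H$ have sensitivities $\Delta_g$ and $\Delta_H$, the algorithm is $\rho$-zCDP with $\rho=(\Delta_g+17r\Delta_H)^2/(2\sigma^2)$.
\end{theorem}

\begin{remark}
Only the constant $17$ can be improved, and not below $1$. Take $d=2$ and $g=(-K,\gamma)$. As $K\to\infty$, the optimality conditions give $-Kp_2/r\to\gamma+rH_{12}+\varepsilon_2$. The limit is a Gaussian mechanism with sensitivity $\Delta_g+r\Delta_H$.
\end{remark}

The proof needs four lemmas. Writing $p=rv$ and dividing the objective by $r\sigma$ replaces $(g,H)$ by $(g/\sigma,rH/\sigma)$, so we may assume $r=\sigma=1$. Fix $g$, put $a=-g$ and $\xi=-\varepsilon$, and abbreviate $P_{g,H}$ to $P_H$. The output $v$ minimizes $\frac12v^THv-(a+\xi)^Tv$ on the unit sphere.

The first lemma combines the trust-region optimality conditions \cite{MS} with the change of variables used in objective perturbation \cite{CMS}.

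\begin{lemma}\label{lem:density}
Almost surely the minimizer $v$ is unique, and there is a unique $\theta\in\R$ such that
\begin{equation}\label{eq:kkt}
C:=H+\theta I\succ0,\qquad Cv=a+\xi .
\end{equation}
With respect to surface measure times Lebesgue measure, the pair $(v,\theta)$ has density
\[
q_H(v,\theta)=\varphi_d(Cv-a)\,\det(C_v)\,\one\{C\succ0\}.
\]
\end{lemma}

All expectations below are taken under $q_H$. For $Z\succeq0$, the density $q_{H+Z}$ is positive wherever $q_H$ is, and we define
\begin{equation}\label{eq:L}
L(Z):=\frac{q_{H+Z}(v,\theta)}{q_H(v,\theta)}=\exp\left(-\xi^TZv-\tfrac12\|Zv\|^2\right)\frac{\det(C_v+Z_v)}{\det(C_v)} .
\end{equation}
Integrating gives
\begin{equation}\label{eq:mass}
\E\left[L(Z)\,\one\{v\in S\}\right]\le P_{H+Z}(S),\qquad\text{and in particular}\quad\E\,L(Z)\le1 .
\end{equation}

We need a lower bound on $L(Z)$. The classical analysis treats the two factors in \eqref{eq:L} separately. This cannot work here, because the logarithm of each can have order $\sqrt d\,\|Z\|$, already for $g=0$ and $H=0$. We instead bound from below a \emph{product} of likelihood ratios in which the large terms cancel, and then use the fact that the other ratios in the product have mean at most one. The next lemma reduces every direction $Z$ to the identity.

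\begin{lemma}\label{lem:reduce}
If $0\preceq Y\preceq I$ and $0<\tau\le s$, then
\[
\log L(\tau Y)\ge\frac\tau s\log L(sY)\qquad\text{and}\qquad L(sY)\,L(s(I-Y))\ge L(sI).
\]
\end{lemma}

The natural partner of $L(sI)$ would be the ratio obtained by replacing $C$ with $C-sI$, but that matrix need not be positive definite. The proof of the following lemma uses a substitute in which each eigenvalue $c$ of $C$, except the smallest, is lowered to $c^2/(c+s)$.

\begin{lemma}\label{lem:identity}
For each $s>0$ there are random variables $\tilde L>0$ and $N\ge0$ such that
\[
-\log L(sI)\le\log\tilde L+3s^2+sN .
\]
They satisfy $\E\,\tilde L\le1$, and $\E[N\one_{\mathcal E}]\le3\,\Iso(u)$ for every event $\mathcal E$ of probability $u\in(0,\frac12]$.
\end{lemma}

\begin{lemma}\label{lem:iso}
For $0<u\le\frac12$, we have $\Iso(u)\ge0.95\,u\sqrt{\log(1/u)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
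\emph{Small changes of $H$.} Suppose that $u=P_H(S)\in(0,\frac12]$, that $0\preceq Y\preceq I$, and that $0<\tau\le\frac12$. Put $\ell=\log(1/u)$ and $s=\sqrt{2\ell/3}$, so that $s>\frac12\ge\tau$. Lemmas~\ref{lem:reduce} and~\ref{lem:identity} give
\[
-\log L(\tau Y)\le\frac\tau s\left(\log L(s(I-Y))+\log\tilde L+3s^2+sN\right).
\]
By Jensen's inequality, any positive variable $U$ with $\E\,U\le1$ satisfies $\E[\log U\mid v\in S]\le\ell$. Therefore
\[
-\E[\log L(\tau Y)\mid v\in S]\le\tau\left(\frac{2\ell}s+3s+\frac{3\,\Iso(u)}u\right)=\tau\left(2\sqrt{6\ell}+\frac{3\,\Iso(u)}u\right)\le8.5\,\tau\,\frac{\Iso(u)}u ,
\]
where the last step uses Lemma~\ref{lem:iso} and $2\sqrt6/0.95<5.5$. From \eqref{eq:mass} and Jensen's inequality again,
\begin{equation}\label{eq:local}
P_{H+\tau Y}(S)\ge u\exp\left(-8.5\,\tau\,\Iso(u)/u\right)\ge u-8.5\,\tau\,\Iso(u).
\end{equation}
This holds for every symmetric $H$.

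\emph{Arbitrary changes of $H$.} Let $X=H'-H$, let $\kappa=\|X\|>0$, and set $u(t)=P_{H+tX}(S)$. By Lemma~\ref{lem:density}, all these laws have positive densities on the sphere. So either $u$ is identically $0$ or $1$, in which case there is nothing to prove, or $0<u(t)<1$ for all $t$. The function $u$ is continuous by Scheff\'e's lemma.

For $t'\ne t$, write
\[
(t'-t)X=\tau Y-\tfrac\tau2I,\qquad\tau=2\kappa|t'-t|,\qquad Y=\tfrac12(I\pm X/\kappa).
\]
Then $0\preceq Y\preceq I$, and adding a multiple of $I$ to the Hessian does not change the output. Suppose that $\tau\le\frac12$. If $u(t)$ and $u(t')$ are both at most $\frac12$, apply \eqref{eq:local} starting from the larger one. If both are at least $\frac12$, do the same for the complement of $S$. In both cases
\[
|u(t')-u(t)|\le17\kappa\,|t'-t|\,\max\{\Iso(u(t)),\Iso(u(t'))\}.
\]
By continuity, one of the two cases applies whenever $t'$ is close enough to $t$. Since $(\Phi^{-1})'=1/\Iso$, all Dini derivatives of the continuous function $\Phi^{-1}(u(t))$ lie in $[-17\kappa,17\kappa]$. Hence
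\begin{equation}\label{eq:hess}
\left|\Phi^{-1}(P_{g,H'}(S))-\Phi^{-1}(P_{g,H}(S))\right|\le17\,\|H-H'\| .
\end{equation}

\emph{Changes of $g$.} For fixed $H'$, the output is a function of $g+\varepsilon$. By the guarantee for the Gaussian mechanism, replacing $g$ by $g'$ changes $\Phi^{-1}(P_{g,H'}(S))$ by at most $\|g-g'\|$. Adding this to \eqref{eq:hess} and undoing the scaling proves the inequality. The zCDP statement follows because $\mu$-GDP implies $(\mu^2/2)$-zCDP.
\end{proof}

\subsection{Ball Step}\label{sec:ball}

A trust-region method minimizes the model $m(p)=g^Tp+\frac12p^THp$ over the ball $\|p\|\le r$. Theorem~\ref{thm:main} does not carry over to that problem directly, nor to the cubic step of \cite{NP}.

\begin{proposition}\label{prop:fail}
Let $\Delta_H,\sigma,r>0$. Already for $d=1$, none of the following variants of Algorithm~\ref{alg:sphere} is $\rho$-zCDP for any finite $\rho$:
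\begin{enumerate}
\item[(a)] replacing the constraint by $\|p\|\le r$;
\item[(b)] replacing the constraint by the penalty $\frac M6\|p\|^3$;
\item[(c)] releasing the multiplier $\theta$ together with the step.
\end{enumerate}
\end{proposition}

The remedy is to introduce the usual slack variable and to give it noise of its own. Define \textsc{BallStep}$(g,H,r,\sigma)$ to be the first $d$ coordinates of
\[
\text{\textsc{SphereStep}}\left(\begin{pmatrix}g\\0\end{pmatrix},\begin{pmatrix}H&0\\0&0\end{pmatrix},r,\sigma\right)\in\R^{d+1}.
\]

\begin{corollary}\label{cor:ball}
Theorem~\ref{thm:main} holds for \textsc{BallStep}. With $\sigma=(\Delta_g+17r\Delta_H)/\sqrt{2\rho}$, the output $p$ is $\rho$-zCDP and satisfies
\[
\E\,m(p)-\min_{\|p'\|\le r}m(p')\le\left(r\Delta_g+17r^2\Delta_H\right)\sqrt{\frac{d+1}{2\rho}} .
\]
\end{corollary}

\begin{proof}
Padding with zeros preserves both sensitivities, and dropping a coordinate is postprocessing. Let $y\in\R^{d+1}$ be the output of \textsc{SphereStep}. Extend a minimizer $p^*$ of $m$ on the ball to a fixed vector $y^*\in\R^{d+1}$ of norm $r$. Then $m(p)+\varepsilon^Ty\le m(p^*)+\varepsilon^Ty^*$. Taking expectations gives $\E\,m(p)-m(p^*)\le r\,\E\|\varepsilon\|\le r\sigma\sqrt{d+1}$.
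\end{proof}

This is the rate known for \emph{convex} Lipschitz losses \cite{BST}, obtained here for an indefinite quadratic with a single noise vector. The standard packing argument for zCDP \cite{BS} shows that it is optimal, and that estimating the Hessian is harder by a factor $\sqrt d$.

\begin{proposition}\label{prop:lower}
There are universal constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $\rho\le1$. Let each record be a vector of norm at most $B_g$ together with a symmetric matrix of norm at most $B_H$, and let $(g,H)$ be the average of $n$ records.
\begin{enumerate}
\item[(a)] For every $\rho$-zCDP algorithm with output $\|p\|\le r$, some dataset has
\[
\E\,m(p)-\min_{\|p'\|\le r}m(p')\ge c\,(rB_g+r^2B_H)\min\left\{1,\frac{\sqrt d}{n\sqrt\rho}\right\}.
\]
\item[(b)] For every $\rho$-zCDP estimate $\hat H$, some dataset has $\E\|\hat H-H\|\ge c\,B_H\min\{1,d/(n\sqrt\rho)\}$.
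\end{enumerate}
\end{proposition}

\subsection{Trust-Region Algorithm}\label{sec:erm}

Algorithm~\ref{alg:tr} combines \textsc{BallStep} with three known tools. The outer loop is a trust-region method with fixed radius, as in \cite{SZFR,WX}. Gradients are tracked through their differences \cite{FLLZ}, which have small sensitivity \cite{ABGGMU}. The output is chosen by the exponential mechanism \cite{MT}, since Proposition~\ref{prop:fail}(c) warns against the usual stopping test on the multiplier.

Write $g_k=\nabla f(w_k)$ and $H_k=\nabla^2f(w_k)$, and set
\begin{equation}\label{eq:params}
r=\frac1{24}\sqrt{\frac\alpha M},\quad T=\left\lceil\frac B{Mr^3}\right\rceil,\quad J=\left\lceil\frac{B_g}{rB_H}\right\rceil,\quad\sigma^2=\frac{\Delta_g^2+2Tr\Delta_g\Delta_H+289\,Tr^2\Delta_H^2}{\rho}.
\end{equation}
A point is an $(\alpha,\sqrt{M\alpha})$-2S exactly when its score
\[
\omega(w)=\max\left\{\frac{\|\nabla f(w)\|}\alpha,\;\frac{-\lambda_{\min}(\nabla^2f(w))}{\sqrt{M\alpha}}\right\}
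\]
is at most $1$. The score has sensitivity at most $\Delta_\omega=\max\{\Delta_g/\alpha,\Delta_H/\sqrt{M\alpha}\}$.

\begin{algorithm}[!htb]
\caption{Private trust-region method with exact Hessians}\label{alg:tr}
\begin{algorithmic}
\State \textbf{Given:} $w_0$, tolerance $\alpha$, privacy budget $\rho$, and $r,T,J,\sigma$ from \eqref{eq:params}
\For{$k=0,1,\dots,T-1$}
\If{$J$ divides $k$}
\State $\tilde g_k\gets g_k+\N(0,\sigma^2I_d)$ \Comment{Fresh gradient}
\Else
\State $\tilde g_k\gets\tilde g_{k-1}+(g_k-g_{k-1})+\N(0,\sigma^2I_d/J)$ \Comment{Gradient difference}
\EndIf
\State $w_{k+1}\gets w_k+\text{\textsc{BallStep}}(\tilde g_k,H_k,r,\sigma)$ \Comment{No noise on $H_k$}
\EndFor
\State \textbf{return} $w_k$, with $k\in\{1,\dots,T\}$ drawn with probability proportional to $\exp(-\sqrt\rho\,\omega(w_k)/(2\Delta_\omega))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:trprivacy}
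Under Assumption~\ref{ass}, Algorithm~\ref{alg:tr} is $\rho$-zCDP.
\end{theorem}

\begin{proof}
Regard all $\tilde g_k$ and $w_k$ as released, and compose adaptively. Each of the $\lceil T/J\rceil$ fresh gradients costs $\Delta_g^2/(2\sigma^2)$. Steps have length at most $r$, so $g_k-g_{k-1}$ has sensitivity $r\Delta_H$. There are at most $T(J-1)/J$ such differences, and each costs $J(r\Delta_H)^2/(2\sigma^2)$. The vector passed to \textsc{BallStep} has already been released, so by Corollary~\ref{cor:ball} each call costs $(17r\Delta_H)^2/(2\sigma^2)$. Since $J-1\le\Delta_g/(r\Delta_H)\le J$, these costs sum to at most
\[
\frac{\Delta_g^2+2Tr\Delta_g\Delta_H+289\,Tr^2\Delta_H^2}{2\sigma^2}=\frac\rho2 .
\]
The final selection is $\sqrt\rho$-DP, and hence $(\rho/2)$-zCDP.
\end{proof}

We turn to the quality of the output. Let $\varepsilon_k\in\R^{d+1}$ and $\theta_k$ be the noise and the multiplier inside the $k$th call to \textsc{BallStep}, and put $\eta_k=\|\tilde g_k-g_k\|+\|\varepsilon_k\|$.

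\begin{lemma}\label{lem:decrease}
Almost surely, for every $k$ we have $\theta_k>0$ and
\begin{gather*}
f(w_{k+1})\le f(w_k)-\tfrac12\theta_kr^2+\eta_kr+\tfrac16Mr^3,\\
\|g_{k+1}\|\le\theta_kr+\eta_k+\tfrac12Mr^2,\qquad H_{k+1}\succeq-(\theta_k+Mr)I .
\end{gather*}
\end{lemma}

\begin{theorem}[Sample complexity of the trust-region algorithm]\label{thm:sample}
Let Assumption~\ref{ass} hold, let $\zeta\in(0,1)$, and put $\bar d=d+\log(2/\zeta)$. Suppose that $n\ge n_{\min}$, where
\[
n_{\min}:=\frac8{\sqrt\rho}\max\left\{\frac{\sqrt{\bar d}}{Mr^2}\sqrt{B_g^2+2TrB_gB_H+289\,Tr^2B_H^2},\;\;\frac{B_g}\alpha\log\frac4\zeta,\;\;\frac{B_H}{\sqrt{M\alpha}}\log\frac4\zeta\right\}.
\]
Then Algorithm~\ref{alg:tr} returns an $(\alpha,\sqrt{M\alpha})$-2S with probability at least $1-\zeta$. For fixed $\zeta$ and $\alpha^{3/2}\le B\sqrt M$, it performs $T=O(B\sqrt M\alpha^{-3/2})$ iterations, and
\[
n_{\min}=\frac{\sqrt d}{\sqrt\rho}\;O\left(\frac{\sqrt{BB_gB_H}}{\alpha^{3/2}}+\frac{B_H\sqrt B}{M^{1/4}\alpha^{5/4}}+\frac{B_g}\alpha\right).
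\]
\end{theorem}

\begin{proof}
The error $\tilde g_k-g_k$ is the sum of the gradient noises drawn since the latest fresh gradient, including the noise of that gradient. It is therefore $\N(0,\sigma_k^2I_d)$ with $\sigma_k^2\le2\sigma^2$, and it is independent of $\varepsilon_k$. By Cauchy--Schwarz, $\eta_k^2\le3\sigma^2\chi_k$, where $\chi_k$ is chi-squared with $2d+1$ degrees of freedom. Let $\bar\chi$ be the average of the $\chi_k$. Convexity gives $\E\,e^{\bar\chi/4}\le2^{(2d+1)/2}$, so $\bar\chi\le5\bar d$ with probability at least $1-\zeta/2$. On this event,
\[
\frac1T\sum_k\eta_k\le4\sigma\sqrt{\bar d}\le Mr^2,
\]
where the last step uses the first term of $n_{\min}$.

Sum the first inequality of Lemma~\ref{lem:decrease} over $k$ and use $B\le TMr^3$. This gives
\[
\frac1T\sum_k(\theta_kr+\eta_k)\le\frac{2B}{Tr}+\frac3T\sum_k\eta_k+\frac13Mr^2\le\frac{16}3Mr^2 .
\]
Thus at least half of the indices have $\theta_kr+\eta_k\le11Mr^2$. For these, Lemma~\ref{lem:decrease} gives $\|g_{k+1}\|\le12Mr^2$ and $H_{k+1}\succeq-12MrI$, so $\omega(w_{k+1})\le\frac12$. The final selection then returns a point of score greater than $1$ with probability at most $2\exp(-\sqrt\rho/(4\Delta_\omega))$. This is at most $\zeta/2$ by the last two terms of $n_{\min}$.

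If $\alpha^{3/2}\le B\sqrt M$, then $T\le2B/(Mr^3)$. For fixed $\zeta$, the first term of $n_{\min}$ dominates the other two up to a constant, because $T\ge1$. Substituting $r$ and $T$ gives the stated orders.
\end{proof}

The leading term scales like $\sqrt B$, which is the property used by the warm start of \cite{LUW}. That warm start can therefore precede Algorithm~\ref{alg:tr} as well.

\subsection{Discussion: Computing the Step}\label{sec:disc}

Only the solution of the subproblem is released, so the work done to find it has no privacy cost. One can diagonalize $H$ and solve a monotone scalar equation for $\theta$, use the method of \cite{MS}, or run a Lanczos method with exact Hessian-vector products. The noise also removes the ``hard case'' of the subproblem, in which the gradient is orthogonal to the bottom eigenspace. Carmon and Duchi \cite{CD} perturb the gradient for this purpose in the nonprivate setting.

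Theorem~\ref{thm:main} concerns the exact minimizer $p$. Suppose that a solver is guaranteed to return $\hat p$ with $\|\hat p-p\|\le\beta$. As in \cite{INSTTW}, one can release $\hat p+\N(0,\nu^2I)$. Its law is within total variation distance $\beta/\nu$ of that of $p+\N(0,\nu^2I)$. Any $(\epsilon,\delta)$-DP guarantee for $p$ therefore holds for this release with $\delta$ replaced by $\delta+(1+e^\epsilon)\beta/\nu$. With an accurate solver, $\nu$ can be taken negligibly small.

\section{Conclusion}

A private second-order method does not need a noisy Hessian. When the quadratic model is minimized over a sphere, the gradient noise protects the Hessian at a cost set by its spectral sensitivity. This gives the optimal error for the private trust-region subproblem. It also gives a method for nonconvex ERM that combines the optimal order of iterations with the best known polynomial-time sample exponents. Our results are theoretical, and we report no experiments. The best constant in Theorem~\ref{thm:main}, which lies between $1$ and $17$, remains to be determined.

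\appendix

\section{Brief Review of Differential Privacy}\label{app:dp}

Let $P$ and $P'$ be the output laws of a mechanism on an arbitrary ordered pair of neighboring datasets.

\begin{definition}
The mechanism is
\begin{itemize}
\item $(\epsilon,\delta)$-DP if $P'(S)\le e^\epsilon P(S)+\delta$ for all $S$, and $\epsilon$-DP if this holds with $\delta=0$;
\item $\rho$-zCDP \cite{BS} if the R\'enyi divergences satisfy $D_\lambda(P\|P')\le\rho\lambda$ for all orders $\lambda>1$;
\item $\mu$-GDP \cite{DRS} if $P'(S)\le\Phi(\Phi^{-1}(P(S))+\mu)$ for all $S$.
\end{itemize}
\end{definition}

We use the following published facts.
\begin{enumerate}
\item Adding $\N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP, and $\mu$-GDP implies $(\mu^2/2)$-zCDP \cite{DRS}.
\item All three notions are preserved by postprocessing. The parameters of zCDP add under adaptive composition, and $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP \cite{BS}.
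\item For a $\rho$-zCDP mechanism, the output laws on two datasets that differ in $k$ records have Kullback--Leibler divergence at most $k^2\rho$ \cite{BS}.
\item If each of finitely many scores $\omega_k$ has sensitivity at most $\Delta$, then drawing $k$ with probability proportional to $\exp(-\epsilon\omega_k/(2\Delta))$ is $\epsilon$-DP \cite{MT}.
\end{enumerate}

\section{Missing Proofs}\label{app:proofs}

In the first three proofs we work in an orthonormal eigenbasis of $H$, with eigenvalues $h_1\le\dots\le h_d$, and write $c_i=h_i+\theta$.

\subsection{Proof of Lemma~\ref{lem:density}}

We first record a change of variables that will be used twice. Let $\psi_1,\dots,\psi_d$ be positive $C^1$ functions on $(-h_1,\infty)$ with positive derivatives, and put $\Psi(\theta)=\operatorname{diag}(\psi_i(\theta))$. The map $(v,\theta)\mapsto b=\Psi(\theta)v$, with $v$ on the unit sphere, is injective because $\|\Psi(\theta)^{-1}b\|$ is strictly decreasing in $\theta$. Its differential is $\Psi$ times the matrix whose columns are an orthonormal basis of $v^\perp$ and the vector $\Psi^{-1}\Psi'v$. Its Jacobian is therefore
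\begin{equation}\label{eq:jac}
\det\Psi(\theta)\,\sum_{i=1}^dv_i^2\,\frac{\psi_i'(\theta)}{\psi_i(\theta)} .
\end{equation}

Now let $b=a+\xi$. Almost surely $b_1\ne0$, and then $\|(H+\theta I)^{-1}b\|$ decreases continuously from $\infty$ to $0$ on $(-h_1,\infty)$. So exactly one pair $(v,\theta)$ with $\|v\|=1$ satisfies \eqref{eq:kkt}. At any other unit vector $v'$, the objective exceeds its value at $v$ by $\frac12(v'-v)^TC(v'-v)>0$. Hence $v$ is the unique minimizer.

For $\psi_i=c_i$, the Jacobian \eqref{eq:jac} is $\det(C)\,v^TC^{-1}v$, which equals $\det(C_v)$ by Cramer's rule. Since $b$ has density $\varphi_d(b-a)$, the formula for $q_H$ follows. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

By \eqref{eq:L} and the concavity of $\log\det$, the function $t\mapsto\log L(tY)$ is concave on $[0,\infty)$. It vanishes at $t=0$, which gives the first inequality.

For the second, let $A\succ0$ and $U,V\succeq0$. Since $(A+U)^{-1}\preceq A^{-1}$,
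\[
\frac{\det(A+U+V)}{\det(A+U)}=\det\left(I+V^{1/2}(A+U)^{-1}V^{1/2}\right)\le\det\left(I+V^{1/2}A^{-1}V^{1/2}\right)=\frac{\det(A+V)}{\det A}.
\]
With $A=C_v$, $U=sY_v$, and $V=s(I-Y)_v$, this is the required comparison of the determinant factors in \eqref{eq:L}. In the exponential factors, the terms involving $\xi$ add up exactly. The remaining terms satisfy $\|Yv\|^2+\|(I-Y)v\|^2\le1$, because $Y^2+(I-Y)^2\preceq I$. \qed

\subsection{Proof of Lemma~\ref{lem:identity}}

\emph{The ratio $\tilde L$.} Take $\psi_1=c_1$, and $\psi_i=c_i^2/(c_i+s)$ for $i\ge2$. Then $\psi_i'/\psi_i\ge1/c_i$ for all $i$. Moreover $\Psi=C-D$, where $D$ is diagonal with
\[
D_{11}=0,\qquad D_{ii}=\frac{sc_i}{c_i+s}=s-\frac{s^2}{c_i+s}\in(0,s)\quad(i\ge2).
\]
For $\theta>-h_1$, let $\tilde q(v,\theta)$ be $\varphi_d(\Psi v-a)$ times the Jacobian \eqref{eq:jac}. By injectivity, $\tilde q$ integrates to at most $1$. So $\tilde L:=\tilde q/q_H$ satisfies $\E\,\tilde L\le1$. Since $\Psi v-a=\xi-Dv$ and $\|Dv\|\le s$,
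\[
\tilde L\ge\exp\left(\xi^TDv-\tfrac12s^2\right)\prod_{i\ge2}\left(1+\frac s{c_i}\right)^{-1}.
\]
By Cauchy interlacing, the $j$th smallest eigenvalue of $C_v$ is at most $c_{j+1}$. Hence
\[
L(sI)\ge\exp\left(-s\,\xi^Tv-\tfrac12s^2\right)\prod_{i\ge2}\left(1+\frac s{c_i}\right).
\]
When the two bounds are multiplied, the products cancel, and we obtain
\begin{equation}\label{eq:cancel}
-\log L(sI)-\log\tilde L\le s^2+\xi^T(sI-D)v\le s^2+s|\xi_1|+s^2\,\|(C+sI)^{-1}\xi\| .
\end{equation}

\emph{The remainder.} Put $N_0=s\left(\|(C+sI)^{-1}a\|-1\right)_+$. Since $\xi=Cv-a$ and $\|(C+sI)^{-1}C\|\le1$, we have $\|(C+sI)^{-1}\xi\|\le2+N_0/s$. Thus \eqref{eq:cancel} gives the inequality in the lemma, with $N=|\xi_1|+N_0$.

We claim that
\begin{equation}\label{eq:tail}
\Pr(N_0>x)\le1-\Phi(x)\qquad\text{for all }x\ge0 .
\end{equation}
Let $K=1+x/s$. The event in question is $\|(H+(\theta+s)I)^{-1}a\|>K$, and we may assume that it is nonempty. The left side is then a continuous function of $\theta>-h_1$ that decreases strictly to $0$. So the event equals $\{\theta<\theta_0\}$ for a deterministic $\theta_0>-h_1$, and the deterministic matrix $R=(H+(\theta_0+s)I)^{-1}$ satisfies $\|Ra\|=K$ and $\|R\|\le1/s$. On this event,
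\[
\|R(a+\xi)\|\le\|C^{-1}(a+\xi)\|=1 .
\]
Taking the inner product of $R(a+\xi)$ with the unit vector $e=Ra/K$ gives $(Re)^T\xi\le1-K=-x/s$. The variable $(Re)^T\xi$ is a centered Gaussian with standard deviation in $(0,1/s]$, which proves \eqref{eq:tail}.

Finally, let $\mathcal E$ have probability $u\in(0,\frac12]$, and put $z=\Phi^{-1}(1-u)\ge0$. Any nonnegative variable $U$ that obeys the tail bound \eqref{eq:tail} satisfies
\[
\E[U\one_{\mathcal E}]\le\int_0^\infty\min\{u,1-\Phi(x)\}\,dx=uz+\int_z^\infty(1-\Phi(x))\,dx=\varphi_1(z)=\Iso(u).
\]
The variable $N=(\xi_1)_++(-\xi_1)_++N_0$ is a sum of three such variables. \qed

\subsection{Proof of Lemma~\ref{lem:iso}}

Write $u=1-\Phi(z)$ with $z\ge0$, and let $\lambda=\varphi_1/(1-\Phi)$ be the Gaussian hazard rate. Then $\Iso(u)/u=\lambda(z)$ and $\log(1/u)=\log2+\int_0^z\lambda$. The function $\lambda$ is convex \cite{Sam}, and $\lambda'(0)=\lambda(0)^2=2/\pi$. So $(\lambda^2)'\ge(4/\pi)\lambda$ on $[0,\infty)$, and
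\[
\lambda(z)^2\ge\frac2\pi+\frac4\pi\int_0^z\lambda\ge\frac2{\pi\log2}\log\frac1u\ge0.95^2\log\frac1u .
\]
This is the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Take $d=1$ and $g=0$. In each case we give an event that has positive probability for one value of $H$ and probability zero for a neighboring value. All R\'enyi divergences of order greater than one are then infinite.

(a) For $H=\Delta_H$, the event $|p|<r$ occurs whenever $|\varepsilon|<r\Delta_H$. For $H=0$ it has probability zero.

(b) For $H\le0$, the minimizer has $|p|=\bigl(|H|+\sqrt{H^2+2M|\varepsilon|}\bigr)/M$. The event $|p|<2\Delta_H/M$ has positive probability for $H=0$ and is impossible for $H=-\Delta_H$.

(c) The multiplier is $\theta=|\varepsilon|/r-H$. The event $\theta<\Delta_H$ has positive probability for $H=0$ and is impossible for $H=-\Delta_H$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

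Suppose we are given $K\ge e^4$ candidate records, and let $k=\min\{n,\lfloor\sqrt{(\log K)/(4\rho)}\rfloor\}\ge1$. For each candidate, form the dataset that consists of $k$ copies of it and $n-k$ zero records. The output laws on any two of these datasets have Kullback--Leibler divergence at most $k^2\rho\le\frac14\log K$. By Fano's inequality, any rule for identifying the candidate from the output fails with probability at least $\frac12$ on one of the datasets.

(a) For large $d$ there are $K=e^{\Omega(d)}$ unit vectors with pairwise inner products at most $\frac12$ in absolute value. For each such vector $y$, use the record $(-B_gy,-B_Hyy^T)$. Two distinct vectors $y,y'$ satisfy $(y^Tp)^2+(y'^Tp)^2\le\frac32r^2$ on the ball, so at most one of them has $|y^Tp|>0.9r$. Hence, on some dataset, $|y^Tp|\le0.9r$ with probability at least $\frac12$. On that event,
\[
m(p)-m(ry)\ge0.1\,\frac kn\left(rB_g+\tfrac12r^2B_H\right).
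\]
The claim follows since $k=\Omega(\min\{n,\sqrt{d/\rho}\})$.

(b) By comparing volumes, the unit ball of the spectral norm on symmetric matrices contains $K=2^{d(d+1)/2}$ points at pairwise distance at least $\frac12$. Use these matrices, multiplied by $B_H$, as records with zero vector part. An estimate with error less than $kB_H/(4n)$ identifies the candidate, and now $k=\Omega(\min\{n,d/\sqrt\rho\})$. \qed

\subsection{Proof of Lemma~\ref{lem:decrease}}

Drop the index $k$. Write the solution on the sphere as $(p,z)\in\R^d\times\R$ and the noise as $(\varepsilon',\varepsilon'')$, and put $e=\tilde g-g$. Before rescaling, the conditions \eqref{eq:kkt} read
\[
\theta>0,\qquad H+\theta I\succ0,\qquad(H+\theta I)p=-(g+e+\varepsilon'),\qquad\theta z=-\varepsilon'' .
\]
Using $\|p\|^2=r^2-z^2$ and Cauchy--Schwarz, we get
\begin{align*}
g^Tp+\tfrac12p^THp&=-\tfrac12p^T(H+\theta I)p-\tfrac12\theta\|p\|^2-(e+\varepsilon')^Tp\\
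&\le-\tfrac12\theta r^2+\tfrac12|\varepsilon''|\,|z|+\|\varepsilon'\|\,\|p\|+\|e\|\,r\;\le\;-\tfrac12\theta r^2+\eta r .
\end{align*}
We also have $\|g+Hp\|=\|\theta p+e+\varepsilon'\|\le\theta r+\eta$ and $H\succeq-\theta I$. Since the Hessian of $f$ is $M$-Lipschitz and $\|p\|\le r$,
\begin{gather*}
f(w+p)\le f(w)+g^Tp+\tfrac12p^THp+\tfrac16Mr^3,\\
\|\nabla f(w+p)-g-Hp\|\le\tfrac12Mr^2,\qquad\|\nabla^2f(w+p)-H\|\le Mr .
\end{gather*}
Combining these bounds gives the three inequalities. \qed

\end{document}
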